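\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Set}{\mathcal}
\newcommand{\bb}{\mathbf}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Dec}{\boldsymbol{\Delta}}

\title{Private $k$-Limited-Access Schemes for Long Messages: The Tradeoff between Keys and Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client that reads a whole index code can learn what other clients request. Karmoose, Song, Cardone and Fragouli reduce this leakage by letting each client use only $k$ transmissions. We require that a client learn nothing beyond the one linear combination from which it decodes, and we determine what this costs. In our model, messages are long and the server re-encodes a given linear index code, of length $T$ for $n$ clients, into packets of arbitrary lengths. Each client holds the keys to $k$ packets and cannot see the others. For $2T\le n\le 2^{T/8}$, we show that the optimal worst-case broadcast length is $T^{1-1/k}n^{1/k}$, up to a factor $O(k^3)$. The upper bound holds for every code. The lower bound holds for almost every code and covers nonlinear and randomized schemes. When $n$ is polynomial in $T$, we also show that length $(1+\epsilon)T$ suffices, even against coalitions of $t$ clients. This takes $\mathrm{poly}(t,1/\epsilon,\log T)$ keys per client and holds as long as $t/\epsilon$ is at most a small power of $T$.
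\end{abstract}

\section{Introduction}

Index coding lets a server satisfy $n$ clients with $T\ll n$ broadcast transmissions by exploiting the messages that they already have~\cite{BBJK}. These savings put privacy at risk. The code is built from everybody's request and side information, and a curious client can draw conclusions about both by inspecting it~\cite{KSCFa}.

Karmoose \emph{et al.}~\cite{KSCF} responded with $k$-limited-access schemes. The server replaces the $T$ transmissions by $T_k$ linear combinations of them, so that each client needs at most $k$. With $k=1$, a client sees only the combination from which it decodes, but the server makes $n$ transmissions. With $k=T$, there is no bandwidth loss, but every client sees the entire code. In between, $T_k\le\min\{n,k2^{\lceil T/k\rceil}\}$ is achievable~\cite{KSCFj}, and the privacy metric of~\cite{KSCF} decreases linearly with $k$.

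A client that reads several transmissions need not learn more than one combination. Suppose that there are $N^2$ clients and that client $(a,c)$ needs $\bb y_a+\bb y'_c$. The server can draw a random string $\bb r$ and send the $2N$ packets $\bb y_a+\bb r$ and $\bb y'_c+\bb r$, each locked with its own key. A client that holds its two keys obtains its sum and nothing else. This gives the privacy of $k=1$ with $2\sqrt n$ transmissions.

The example depends on a product structure that a general index code lacks. We therefore ask: for an \emph{arbitrary} linear index code, how much bandwidth does the privacy of $k=1$ require if each client holds $k$ keys? We answer this question for long messages, allowing the server to use randomness, to code across the bits of a message and to choose the packet lengths. Our contributions are the following.
\begin{enumerate}
\item {\it Feasibility:} for every code and every $k$, we give a private scheme of length $O(k^3T^{1-1/k}n^{1/k})$.
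\item {\it Cost:} for $2T\le n\le2^{T/8}$ and almost every code, every private scheme has length at least $T^{1-1/k}n^{1/k}/22$. This settles the order of the worst-case length for each fixed $k$.
\item {\it Vanishing overhead:} for $n$ polynomial in $T$, length $(1+o(1))T$ is achievable with polylogarithmically many keys per client, even if polylogarithmically many clients collude.
\end{enumerate}

Section~\ref{sec:setup} gives the model and Section~\ref{sec:main} states the results. Section~\ref{sec:con} contains the constructions. Section~\ref{sec:rel} discusses earlier work and the origin of our tools, and Section~\ref{sec:end} lists what remains open. The lower bounds are proved in the Appendix.

\section{Setup and Problem Formulation}\label{sec:setup}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, and use $\log$ for the binary and $\ln$ for the natural logarithm. A \emph{row} is a string of $F$ bits, where $F$ is the message size. Lengths are measured in rows unless stated otherwise.

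\smallskip
\noindent\textbf{Index Coding.}
The $m$ messages are the rows of $\bb B\in\FF_2^{m\times F}$. As in~\cite{KSCF}, we start from a given linear index code, with coding matrix $\bb A\in\FF_2^{T\times m}$ and codeword $\bb Y=\bb A\bb B$. Client $i\in[n]$ has a decoding vector $\bb d_i\in\FF_2^T$. The vector $\bb g_i=\bb d_i\bb A$ involves its request and otherwise only its side information. The client is therefore satisfied once it knows $\bb g_i$ and
\[
\bb u_i=\bb d_i\bb Y=\bb g_i\bb B .
\]
The server tells it $\bb g_i$ privately, and it remains to deliver $\bb u_i$. We collect the vectors $\bb d_i$ in $\bb D\in\FF_2^{n\times T}$. The numbers $n,T\ge2$ are public.

\smallskip
\noindent\textbf{Problem Formulation.}
We extend the schemes of~\cite{KSCF} as follows.

\begin{definition}\label{def:scheme}
A \emph{$k$-limited-access scheme} fixes packet lengths $w_1,\dots,w_M\ge0$ and access sets $\Set E_1,\dots,\Set E_n\subseteq[M]$ of size at most $k$. From $(\bb D,\bb Y)$ and its own randomness, the server computes packets $\bb x_1,\dots,\bb x_M$ of these lengths. It also computes private headers $\bb h_1,\dots,\bb h_n$, whose fixed sizes add up to at most $F$ bits. The \emph{view} of client $i$ is $V_i=(\bb h_i,(\bb x_j)_{j\in\Set E_i})$, and it must determine $\bb u_i$. The \emph{length} of the scheme is $T_k=\sum_jw_j$.
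\end{definition}

\begin{definition}\label{def:priv}
The scheme is \emph{$t$-private} if, for every set $\Set C$ of at most $t$ clients, the distribution of $(V_i)_{i\in\Set C}$ depends on $(\bb D,\bb Y)$ only through $(\bb u_i)_{i\in\Set C}$.
\end{definition}

In a $t$-private scheme, the views tell a coalition nothing about the other clients beyond what follows from its own vectors $\bb g_i$. This holds for every prior on the instance, even if the coalition knows all the messages. It is the guarantee that $k=1$ gives in~\cite{KSCF}. We do not hide what $\bb g_i$ itself reveals, which is a property of the given code.

The condition on $\bb Y$ is needed to hide $\bb A$ when the messages are public. Indeed, if $m\ge2T$, any two values of $\bb Y$ with the same $\bb u_i$ arise from one $\bb B$ under two coding matrices with the same $\bb g_i$.

In~\cite{KSCF}, every packet is one row of $\bb P\bb Y$ for a binary matrix $\bb P$. We call such schemes \emph{scalar}. There, a small $k$ stands in for privacy. Here, privacy is imposed directly and $k$ counts keys. It is privacy that rules out sending $\bb Y$ as one long packet.

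\smallskip
\noindent\textbf{Transmission Overhead.}
We assume that a client does not see the packets outside its access set. Within this model, all our guarantees are information-theoretic. If access is enforced by encrypting each packet under a short key, they are as strong as the cipher. A client then privately receives $\bb g_i$, $k$ keys and its header. In our constructions, the headers do not grow when $F$ is replaced by a multiple, so this overhead vanishes for long messages.

\section{Main Results}\label{sec:main}

Our first theorem gives the tradeoff between keys and bandwidth.

\begin{theorem}\label{thm:main}
For every $k\ge1$, there is a $1$-private $k$-limited-access scheme with
\begin{equation}\label{eq:ub}
T_k\le48k^3\,T^{1-1/k}n^{1/k}.
\end{equation}
It works for a message size $F$ with $\log F=O(kn^{1/k}\log(kT))$, and for all multiples of it.

Conversely, let $2T\le n\le2^{T/8}$. For all but a fraction $2^{-T}$ of the matrices $\bb D$, every $1$-private $k$-limited-access scheme has
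\begin{align}
T_k&\ge(T-2\log n-3)\Big(\frac{n}{11kT}\Big)^{1/k}\label{eq:lb}\\
&\ge\tfrac1{22}\,T^{1-1/k}n^{1/k}.\label{eq:lb2}
\end{align}
This holds for every $F$, even if the scheme has to be correct and private for that $\bb D$ only.
\end{theorem}

The right side of~\eqref{eq:ub} does not approach $T$ for any $k$. Our second theorem closes this gap when there are polynomially many clients, and also handles coalitions.

\begin{theorem}\label{thm:free}
For every integer $C\ge1$ there is a constant $\gamma$ with the following property. Let $T\ge4$, $n\le T^C$, $t\ge1$ and $0<\epsilon\le1$, and suppose that
\[
k=\big\lceil(t\,\epsilon^{-1}\log T)^{\gamma}\big\rceil\le T .
\]
Then there is a $t$-private $k$-limited-access scheme with $T_k\le(1+\epsilon)T$, in which each client opens at most $\epsilon T$ rows. It works for a message size $F\le2^k$, and for all multiples of it.
\end{theorem}

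For comparison, we record what a standard counting argument gives for scalar schemes, with no privacy requirement.

\begin{lemma}\label{lem:scalar}
Fix $a\ge1$. For all but a fraction $2^{-n}$ of the matrices $\bb D$, a scalar scheme in which each client uses at most $a$ rows has length at least
$n\big(1-(a\log(n+1)+1)/T\big)$.
\end{lemma}

In particular, the condition $\sum_{i=1}^k\binom{T_k}{i}\ge n$, which~\cite{KSCF} states as necessary and sufficient for scalar schemes, is only necessary. We now look at three regimes.

\smallskip
\noindent\textbf{$\bullet$ Fixed $k$.}
The optimal worst-case length is $\Theta(T^{1-1/k}n^{1/k})$ throughout $2T\le n\le2^{T/8}$. For $n=T^3$, one key requires $\Theta(T^3)$ rows, two keys $\Theta(T^2)$ and four keys $\Theta(T^{3/2})$. Our clients open $O(T^{1-1/k})$ rows. If $\log n=o(T^{1/k})$, a scalar scheme with that much access needs $(1-o(1))n$ rows for almost every $\bb D$.

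\smallskip
\noindent\textbf{$\bullet$ Polylogarithmic $k$.}
Let $n\le T^C$, and let $t$ and $1/\epsilon$ be polylogarithmic in $T$. Then Theorem~\ref{thm:free} uses polylogarithmically many keys and a quasi-polynomial message size. If also $n\ge T^2$, then~\eqref{eq:lb} shows that length $(1+\epsilon)T$ requires $k=\Omega(\epsilon^{-1}\log T)$. So for $t=1$ the number of keys is optimal up to the exponent $\gamma$.

\smallskip
\noindent\textbf{$\bullet$ Packets of one row.}
Our packets consist of whole rows, so they can be cut into transmissions of the size used in~\cite{KSCF}. Take $\epsilon=T^{-\delta}$ and $t=\lfloor T^\delta\rfloor$ with $\delta=1/(3\gamma)$. For $n\le T^C$ and large $T$, this gives a $t$-private scheme with at most $T+T^{1-\delta}$ transmissions, of which each client opens at most $T^{1-\delta}$. Scalar schemes with this access again need $(1-o(1))n$ transmissions for almost every $\bb D$.

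\section{Constructions of Private $k$-Limited-Access Schemes}\label{sec:con}

The constructions have three steps. We first ignore privacy and make each client open only a small number of rows. We then show how to give each client one linear function of a secret and nothing else. This is expensive per row of the secret. Finally, we mask the broadcast of the first step using a secret that is only about as long as what a coalition opens. The expensive step is applied to this short secret alone.

A map between lists of rows is \emph{linear with block length $f$} if it cuts the rows into blocks of $f$ bits and applies one binary matrix to the first blocks, the same matrix to the second blocks, and so on. A map from $\kappa$ rows to one row is thus an $f\times\kappa f$ matrix. We may always replace $f$ by a multiple. When clients are indexed by a set with more than $n$ elements, the unused indices are assigned the zero demand.

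\subsection*{Step 1: Reducing what a client opens}

A \emph{plain scheme} has packets that are linear functions of $\bb Y$ and consist of whole rows, and linear decoders
\begin{equation}\label{eq:plain}
\bb u_i=\sum_{j\in\Set E_i}\Dec_{i,j}\bb x_j .
\end{equation}
Its matrices may depend on $\bb D$. Its block length, packet lengths and access sets may not. No privacy is required.

Fix integers $h\ge0$, $N\ge1$ and $b\ge2$. Take block length $b^{hN}$ and index the bits of a block by arrays $\omega\in\mathbb Z_b^{h\times N}$. For $l\in[h]$ and $c\in[N]$, the \emph{sample} $\bb Z_{l,c}$ consists of the bits of all $T$ rows of $\bb Y$ at the positions with $\omega_{l,c}=0$. It is a fraction $1/b$ of each row.

\begin{lemma}\label{lem:samples}
Consider clients indexed by $i\in[N]^h$. There is a linear function $\bb W$ of $\bb Y$, with $(b-1)^h$ rows, such that each $\bb u_i$ is a linear function of $\bb W,\bb Z_{1,i_1},\dots,\bb Z_{h,i_h}$.
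\end{lemma}

\begin{proof}
For $\sigma\in(\mathbb Z_b\setminus\{0\})^h$ and $j\in[N]^h$, let $\sigma^{(j)}$ be the array with entries $\sigma_l$ at the places $(l,j_l)$ and zeros elsewhere. Row $\sigma$ of $\bb W$ is
\[
\bb w_\sigma[\omega]=\sum_{j:\ \omega_{l,j_l}=0\text{ for all }l}\bb u_j[\omega+\sigma^{(j)}].
\]
Say that client $i$ \emph{holds} a position if its entry $(l,i_l)$ is zero for some $l$. At such a position the client knows all the rows of $\bb Y$, and hence every $\bb u_j$.

Any other position has the form $\omega+\sigma^{(i)}$ with $\omega_{l,i_l}=0$ for all $l$. The bit of $\bb u_i$ at that position is a term of $\bb w_\sigma[\omega]$. For every other term $j$, choose $l$ with $j_l\ne i_l$. Entry $(l,i_l)$ of $\omega+\sigma^{(j)}$ is zero, so the client holds this position and can cancel the term.
\end{proof}

\noindent{\it Example.} Let $h=1$ and $N=b=2$. Client 1 holds the positions $00,01$, and client 2 holds $00,10$. The nontrivial bits of $\bb W$ are $\bb u_1[10]+\bb u_2[01]$, $\bb u_1[11]$ and $\bb u_2[11]$.

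\smallskip
For Theorem~\ref{thm:main}, the samples will be sent as packets. For Theorem~\ref{thm:free}, they are too long in total. We deliver them by a second code, which divides $\bb Y$ by rows instead of by positions.

\begin{lemma}\label{lem:short}
For every integer $C\ge1$ there is $\beta\ge1$ with the following property. Let $n\le T^C$, and let $L\ge\max\{2,\log T\}$ be an integer with $L^\beta\le\sqrt T$. Then there is a plain scheme with at most $L^\beta$ packets, length at most $T+10T/L$ and block length at most $T^{L^\beta}$, in which each client opens at most $13T/L$ rows.
\end{lemma}

\begin{proof}
Put
\begin{gather*}
b=L^{10240C},\quad A=80C,\quad v=\lceil40C\ln b\rceil,\\
\Set Q=\{-A,\dots,A\}^v .
\end{gather*}
Choose $\beta$, depending only on $C$, so that $b|\Set Q|\le L^\beta$. Then $b|\Set Q|\le\sqrt T\le T/L$.

Apply Lemma~\ref{lem:samples} with $h=\lfloor\frac12\log_bT\rfloor$ and $N=b^{4C}$. Since $b\le\sqrt T$, we have $h\ge\frac14\log_bT$, so $N^h\ge n$. Also $h\le L$, the string $\bb W$ has at most $\sqrt T$ rows, and there are $hN\le b^{5C}\le e^{v/8}$ samples. In particular $N\le|\Set Q|$, which gives the bound on the block length $b^{hN}$.

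Assign to each sample $\tau$ a vector $\bb a_\tau\in\{\pm1\}^v$, so that $\langle\bb a_\tau,\bb a_{\tau'}\rangle\le v/2$ for $\tau\ne\tau'$. This can be done greedily, because by Hoeffding's inequality each choice excludes at most a fraction $e^{-v/8}$ of the vectors. Let
\[
\Set K_\tau=\{\bb q\in\Set Q:|\langle\bb a_\tau,\bb q\rangle|\ge v/4\}.
\]
Hoeffding's inequality also gives
\begin{equation}\label{eq:cap}
|\Set K_\tau|/|\Set Q|\le2e^{-v/(32A^2)}\le2/L^2 .
\end{equation}

Pad $\bb Y$ with zero rows and divide it into packets $\bb Y_{\bb q}$, $\bb q\in\Set Q$, of $r=\lceil T/|\Set Q|\rceil\ge b$ rows each. Together they have at most $T+|\Set Q|\le T+T/L$ rows. Let $\bb Z_{\tau,\bb q}$ be the part of sample $\tau$ that lies in $\bb Y_{\bb q}$, padded to $\lceil r/b\rceil\le2r/b$ rows.

One further packet is opened by all clients. It contains $\bb W$ and, for every $\bb p\in\{-A-1,\dots,A+1\}^v$, the sum
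\begin{equation}\label{eq:sum}
\sum_{(\tau,\bb q):\ \bb q\notin\Set K_\tau,\ \bb q+\bb a_\tau=\bb p}\bb Z_{\tau,\bb q}.
\end{equation}
There are at most $|\Set Q|e^{v/A}\le2\sqrt b\,|\Set Q|$ such sums, so they take at most $8T/\sqrt b\le8T/L$ rows. The common packet therefore has at most $9T/L$ rows, and the total length is as claimed.

For each of its $h$ samples $\tau$, a client opens the packets $\bb Y_{\bb q}$ with $\bb q\in\Set K_\tau$. By~\eqref{eq:cap}, these have at most $h(2/L^2)\cdot2T\le4T/L$ rows. To obtain $\bb Z_{\tau,\bb q}$ for $\bb q\notin\Set K_\tau$, it takes~\eqref{eq:sum} with $\bb p=\bb q+\bb a_\tau$. Every other term $(\tau',\bb q')$ has $\tau'\ne\tau$, and so
\[
\langle\bb a_\tau,\bb q'\rangle
=\langle\bb a_\tau,\bb q\rangle+v-\langle\bb a_\tau,\bb a_{\tau'}\rangle>v/4 .
\]
Thus $\bb q'\in\Set K_\tau$, and the client can cancel that term. It recovers all its samples, and then $\bb u_i$ by Lemma~\ref{lem:samples}.
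\end{proof}

\subsection*{Step 2: Disclosing one function of a secret}

Suppose that the server has a secret $\bb s$ of $\kappa\ge1$ rows and arbitrary matrices $\bb C_1,\dots,\bb C_n\in\FF_2^{f\times\kappa f}$. A \emph{$t$-private disclosure scheme} is defined by Definitions~\ref{def:scheme} and~\ref{def:priv}, with $((\bb C_i)_i,\bb s)$ in place of $(\bb D,\bb Y)$ and $\bb C_i\bb s$ in place of $\bb u_i$. It must hide the matrices as well as the secret.

We hide decoding matrices by \emph{scrambling}. For each packet $\bb x$, the server draws an independent uniform invertible matrix $\bb R$, the same for all blocks, and sends $\bb R\bb x$. A client that would have applied $\Dec$ to $\bb x$ receives $\Dec\bb R^{-1}$ in its header. If $\Dec$ has full row rank, then $\Dec\bb R^{-1}$ is uniform among the matrices of its size with full row rank.

\begin{lemma}\label{lem:one}
Let the clients be indexed by $i\in[N]^d$. There is a $1$-private disclosure scheme with packets indexed by $[d]\times[N]$, each of at most $7d\kappa$ rows, in which client $i$ opens the packets $(l,i_l)$, $l\in[d]$. Its block length is $f\cdot(2d)^{O(dN)}$.
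\end{lemma}

\begin{proof}
We first write $\bb C_i$ as a product of maps, each depending on one coordinate of $i$. Let $\KK$ be the smallest field of characteristic 2 with at least $d+2$ elements, so that $d<|\KK^*|\le3d$. For $\bb z\in\KK^{d\times N}$, let
\[
p(\bb z)=\sum_{j\in[N]^d}\bb C_j\prod_{l=1}^dz_{l,j_l}.
\]
Let $\chi_i=\sum_l\bb e_{l,i_l}$, where $\bb e_{l,c}$ is a unit array. Then $p(\chi_i)=\bb C_i$. The sum $\sum_{\lambda\in\KK^*}\lambda^a$ equals $1$ for $a=0$ and $0$ for $1\le a\le d$. Hence
\begin{equation}\label{eq:CM}
\sum_{\lambda\in\KK^*}p(\lambda\bb z+\chi_i)=\bb C_i\quad\text{for every }\bb z .
\end{equation}

Multiply the block length by $|\KK|^{dN}\log|\KK|$, so that a block is a table that assigns a vector in $\KK^f$ to each $\bb z$. Define
\[
(\bb S_{\bb a}\bb s)[\bb z]=\bb s[\bb z+\bb a],\qquad
(\bb M_\lambda\bb s)[\bb z]=p(\lambda\bb z)\,\bb s[\bb z].
\]
The map $\bb S_{\bb a}\bb M_\lambda\bb S_{\bb a}$ multiplies entry $\bb z$ by $p(\lambda\bb z+\lambda\bb a)$. By~\eqref{eq:CM}, on the new blocks,
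\[
\bb C_i=\sum_{\lambda\in\KK^*}\bb S_{\chi_i/\lambda}\,\bb M_\lambda\,\bb S_{\chi_i/\lambda},
\qquad\bb S_{\chi_i/\lambda}=\prod_l\bb S_{\bb e_{l,i_l}/\lambda}.
\]
Compute the terms of this sum side by side. Absorb the initial copying, the maps $\bb M_\lambda$ and the final summation into adjacent factors. This gives
\[
\bb C_i=\bb L_1(i_1)\cdots\bb L_d(i_d)\,\bb L_{d+1}(i_1)\cdots\bb L_{2d}(i_d),
\]
where $\bb L_j$ outputs at most $3d$ rows for $j\le d$ and at most $3d\kappa$ rows for $j>d$.

The server draws independent uniform rows $\bb o_1,\dots,\bb o_d$, and independent uniform pads $\bb r_1,\dots,\bb r_{2d-1}$, with $\bb r_j$ in the domain of $\bb L_j$. It sets $\bb r_0=\sum_l\bb o_l$, $\bb r_{2d}=\bb s$ and
\[
\bb v_j(c)=\bb r_{j-1}+\bb L_j(c)\,\bb r_j .
\]
Packet $(l,c)$ is $(\bb o_l,\bb v_l(c),\bb v_{d+l}(c))$, scrambled. It has at most $1+3d+3d\kappa\le7d\kappa$ rows.

Fix a client $i$ and omit the arguments $i_l$. By telescoping,
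\begin{equation}\label{eq:tel}
\sum_{l=1}^d\bb o_l+\sum_{j=1}^{2d}\bb L_1\cdots\bb L_{j-1}\bb v_j=\bb C_i\bb s ,
\end{equation}
which is the client's decoder. For fixed $\bb s$, the map from $(\bb r_1,\dots,\bb r_{2d-1})$ to $(\bb v_2,\dots,\bb v_{2d})$ is a bijection, and~\eqref{eq:tel} determines $\bb v_1$ from the remaining variables. Before scrambling, the client's packets are therefore uniform among the solutions of~\eqref{eq:tel}.

The decoding matrix of each packet has full row rank, because it acts as the identity on $\bb o_l$. So the header consists of $d$ independent uniform matrices $\Dec'_l$ of full row rank. Given the header, the scrambled packets $\bb x'_l$ are uniform subject to $\sum_l\Dec'_l\bb x'_l=\bb C_i\bb s$. This distribution depends on $\bb C_i\bb s$ alone.
\end{proof}

From now on we view blocks of $f$ bits as elements of $\FF_{2^f}$, assume $2^f\ge n$, and fix distinct $\alpha_1,\dots,\alpha_n\in\FF_{2^f}$. A list of $a$ rows is, block by block, a polynomial of degree less than $a$. If the list is uniform, its values at any $a$ or fewer distinct points are independent uniform rows.

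\begin{lemma}\label{lem:many}
For $1\le t\le\kappa$, there is a $t$-private disclosure scheme of length $O(t^6\kappa\log^4n)$ in which each client opens $O(t^2\log^3n)$ packets. Its block length is $f\cdot2^{O(\log^2n)}$.
\end{lemma}

\begin{proof}
Let $\rho=\lceil t\log n\rceil$. A random map $[n]\to[t^2]$ is injective on a given set of at most $t$ clients with probability more than $1/2$. By the union bound, there are maps $\eta_1,\dots,\eta_\rho$ such that every such set is mapped injectively by one of them.

The server draws independent uniform additive sharings $\bb C_i=\sum_{a\in[\rho]}\bb C_i^a$ and $\bb s=\sum_{a'\in[\rho]}\bb s^{a'}$. It also draws lists $\bb p^{a,a'}$ of $t$ rows, uniform subject to $\sum_{a,a'}\bb p^{a,a'}=0$. Put
\[
\bb z_i^{a,a'}=\bb C_i^a\bb s^{a'}+\bb p^{a,a'}(\alpha_i),
\quad\text{so that}\quad\sum_{a,a'}\bb z_i^{a,a'}=\bb C_i\bb s .
\]
Each $\bb z_i^{a,a'}$ is a linear function of the secret $(\bb s^{a'},\bb p^{a,a'})$, which has $\kappa+t$ rows. For every pair $(a,a')$, the server runs $t^4$ independent copies of Lemma~\ref{lem:one} for these functions, with $N=2$ and $d=\lceil\log n\rceil$. The copies are indexed by $[t^2]^2$, and client $i$ takes part in copy $(\eta_a(i),\eta_{a'}(i))$ only. The length is at most $\rho^2t^4\cdot2d\cdot7d(\kappa+t)$, and a client opens $\rho^2d$ packets.

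Fix a coalition, and suppose without loss of generality that $\eta_1$ is injective on it. Call $(a,a')$ \emph{good} if $a=1$ or $a'=1$, and \emph{bad} otherwise. Reveal to the coalition all the shares $\bb C_i^a$ and $\bb s^{a'}$ with $a,a'\ne1$, and the lists $\bb p^{a,a'}$ of the bad pairs. These are independent and uniform, whatever the input is. They suffice to generate the coalition's views for the bad pairs.

For a good pair, the members use different copies. By Lemma~\ref{lem:one}, their views can be generated from their values $\bb z_i^{a,a'}$. Given what was revealed, the lists of the good pairs are uniform subject to their sum. Hence the good values $\bb z_i^{a,a'}$ are uniform subject to one equation for each member $i$: their sum is $\bb C_i\bb s$ plus the sum of the known bad values. The whole view can thus be generated from the members' outputs $\bb C_i\bb s$.
\end{proof}

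\subsection*{Step 3: Masking a plain scheme}

\begin{lemma}\label{lem:mask}
Consider a plain scheme in which each client opens at most $k_0$ packets, with at most $a$ rows in total. Put $\kappa=t(a+k_0t)$. The scheme can be made $t$-private by adding $t$ rows to each packet and running, in addition, any $t$-private disclosure scheme for a secret of $\kappa$ rows.
\end{lemma}

\begin{proof}
Append $t$ zero rows to each packet $\bb x_j$. If necessary, enlarge the block length $f$ so that $2^f$ is at least $n$ and at least the total number of rows. Extend $\Dec_{i,j}$ to act on the new rows with coefficients $1,\alpha_i,\dots,\alpha_i^{t-1}$. Equation~\eqref{eq:plain} still holds. For any $t$ or fewer clients that open packet $j$, the matrix obtained by stacking their $\Dec_{i,j}$ now has full row rank, since it contains a Vandermonde matrix.

The server draws a uniform secret $\bb s$ of $\kappa$ rows and assigns a different field element to each row of the broadcast. To each row it adds the value of the polynomial $\bb s$ at that element. Packet $j$ becomes $\bb x_j+\bb V_j\bb s$ for a fixed matrix $\bb V_j$, and is then scrambled. The disclosure scheme is run with fresh randomness, for the secret $\bb s$ and
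\[
\bb C_i=\sum_{j\in\Set E_i}\Dec_{i,j}\bb V_j .
\]
Client $i$ obtains $\bb u_i+\bb C_i\bb s$ from the masked packets and $\bb C_i\bb s$ from the disclosure scheme. Their sum is $\bb u_i$.

A coalition of at most $t$ clients opens at most $\kappa$ masked rows. These rows are uniform, even given the scrambling matrices. For each packet, the members' header matrices stack to a uniform matrix of full row rank, independently across packets. So this first part of the view has a distribution that does not depend on $(\bb D,\bb Y)$.

Given $\bb D$, $\bb Y$, $\bb s$ and the scrambling matrices of the masked packets, the distribution of the disclosure part depends only on the members' values $\bb C_i\bb s$. Each of these is determined by $\bb u_i$ and the first part of the view. This proves $t$-privacy.
\end{proof}

\subsection*{Proofs of the upper bounds}

If the final block length is $f'$, the headers have at most $nT_kf'^2$ bits in total. Any multiple $F$ of $f'$ that is at least this large meets Definition~\ref{def:scheme}.

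\begin{proof}[Proof of~\eqref{eq:ub}]
Let $N=\lceil n^{1/k}\rceil$, $b=\lceil T^{1/k}\rceil$ and $w=\lceil T^{1-1/k}\rceil$, and index the clients by $[N]^k$. Use the samples with $h=k-1$. For $l<k$, packet $(l,c)$ is $\bb Z_{l,c}$, which fits in $\lceil T/b\rceil\le w$ rows. Packet $(k,c)$ is the string $\bb W$ of Lemma~\ref{lem:samples} for the clients with $i_k=c$. It has $(b-1)^{k-1}\le w$ rows. This is a plain scheme in which client $i$ opens the packets $(l,i_l)$, $l\in[k]$.

Apply Lemma~\ref{lem:mask} with $t=1$ and $\kappa=k(w+1)$, using Lemma~\ref{lem:one} with $d=k$. The two parts have the same access sets, so we can join their packets $(l,c)$ under one key. Each of the $kN$ packets then has at most $8k^2(w+1)$ rows. Since $N\le2n^{1/k}$ and $w+1\le3T^{1-1/k}$, we get~\eqref{eq:ub}. The logarithm of the block length is $O(kN\log(kT))$, and so is that of $nT_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
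Let $X=t\epsilon^{-1}\log T\ge2$ and $L=\lceil X^{\gamma_0}\rceil$, where $\gamma_0$ depends only on $C$ and is fixed below. For $\gamma$ large enough in terms of $\gamma_0$ and $\beta$, we have $L^\beta\le X^{\gamma/2}\le\sqrt T$. So Lemma~\ref{lem:short} applies.

Make this scheme $t$-private by Lemmas~\ref{lem:mask} and~\ref{lem:many}. Since $L^\beta\le T/L$, the secret has at most $14t^2T/L$ rows. The excess length $T_k-T$ and the number of rows that a client opens are then both
\[
O\big(t^8C^4\log^4T\cdot T/L\big).
\]
Choose $\gamma_0\ge8$ so that this is at most $\epsilon T$. A client opens at most $L^\beta+O(t^2\log^3n)$ packets, and we can take $\log F=O(L^\beta\log T+\log^2n)$. Both are at most $X^\gamma$ for large enough $\gamma$.
\end{proof}

\section{Related Work}\label{sec:rel}

The leakage of index codes was studied in~\cite{KSCFa}, and limited access was introduced in~\cite{KSCF} and developed in~\cite{KSCFj}. These schemes are scalar and in general leak more than $\bb g_i$ when $k>1$. Locally decodable index codes~\cite{NKLD} count the symbols that a client reads, without a privacy condition or a limit on keys. Private index coding~\cite{NRMDKP} hides the contents of messages with keys whose length grows with $F$. Our headers are too short to serve as such keys.

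For $k=2$, the two packets of a client play the roles of the cache and the delivery in coded caching~\cite{MN}. Coded caching with file privacy, and with demand privacy in addition, is treated in~\cite{RPKP,YT,FLK}. The converses there concern that fixed access pattern, whereas~\eqref{eq:lb} covers all patterns. Lemma~\ref{lem:samples} is a known type of caching scheme~\cite{SZG,KMR}, applied here to linear demands. The sums~\eqref{eq:sum} come from a variant of the induced matchings of Alon, Moitra and Sudakov~\cite{AMS}, which were brought to caching in~\cite{STD}.

The closest general tool is the conditional disclosure protocol of Applebaum and Arkis~\cite{AA}, which has constant rate for long secrets. Applied separately to each row of $\bb Y$, it gives length $O(kTn^{1/k})$ when $\bb D$ is public. For fixed $k$, this exceeds the optimum by a factor of order $T^{1/k}$. For no $k$ does this bound fall below order $T\log n$. Our gain comes from first shortening the secret that must be disclosed.

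In Step~2, identity~\eqref{eq:CM} is due to Cook and Mertz~\cite{CM}, and its use on many copies at once follows the work on amortized branching programs begun by Potechin~\cite{Pot}. The telescoping pads and the scrambling follow~\cite{Kil,FKN}. Hashing a coalition into separate copies goes back to~\cite{FN}; see also~\cite{ABNP}.

Our converse builds on the sampling bound of Siegel~\cite{Sie} for data structures, which needs small cells. We remove the size restriction by combining privacy with a planting argument like that of~\cite{MNSZ}. Lemma~\ref{lem:scalar} is the usual counting bound for linear data structures~\cite{DGW}.

\section{Conclusion}\label{sec:end}

For long messages, we determined up to a factor $O(k^3)$ how much bandwidth is needed, with $k$ keys per client, to reveal only one combination to each client. The result covers $2T\le n\le2^{T/8}$. For polynomially many clients, polylogarithmically many keys make the relative overhead vanish.

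Three questions remain open. We do not know whether $O(\log T)$ keys suffice for length $O(T)$ when $n$ is polynomial in $T$. We do not have matching bounds when all packets must be single rows. Finally, our message sizes are superpolynomial. The recent nonlinear protocols of~\cite{BPP} may help to reduce them.

\section*{Appendix}

\begin{proof}[Proof of~\eqref{eq:lb} and~\eqref{eq:lb2}]
Let $\bb D$ be uniform and put $\nu=\lceil2\log n\rceil+1$. There are at most $2^{\nu T}$ subspaces of codimension $\nu$ in $\FF_2^T$. The probability that some $2T$ rows of $\bb D$ lie in one of them is at most $2^{\nu T}n^{2T}2^{-2\nu T}\le2^{-T}$. Fix a $\bb D$ for which this does not happen. Then any $2T$ rows have rank at least
\[
r=T-2\log n-1 .
\]

Consider a $1$-private scheme for this $\bb D$, and let $\bb Y$ be uniform. By adding empty packets, we may assume $|\Set E_i|=k$ for all $i$. For a set $\Set J$ of packets, let $w(\Set J)$ be its total length, and let $Z(\Set J)$ be the number of clients with $\Set E_i\subseteq\Set J$. Write $\bb h$ for the list of all headers. If $Z(\Set J)\ge2T$, then $(\bb x_{\Set J},\bb h)$ determines at least $r$ linearly independent combinations of the rows of $\bb Y$. Hence
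\begin{equation}\label{eq:info}
I(\bb Y;\bb x_{\Set J},\bb h)\ge rF .
\end{equation}
Taking all packets gives $T_k\ge r-1$. This proves~\eqref{eq:lb} when $n<2(k+1)T$.

Otherwise, let $p=(2(k+1)T/n)^{1/k}\le1$. Form $\Set J$ by including each packet independently with probability $p$. Choose a client $i$ uniformly and independently, and put $\Set J^*=\Set J\cup\Set E_i$. Given $i$, the set $\Set J^*$ is distributed as $\Set J$ conditioned on containing $\Set E_i$. Therefore, for every set $\Set S$ of packets,
\[
\Pr[\Set J^*=\Set S]=\Pr[\Set J=\Set S]\,\frac{Z(\Set S)}{np^k}.
\]
Summing over the sets with $Z(\Set S)<2T$ gives
\[
\Pr[Z(\Set J^*)<2T]<\frac{2T}{np^k}=\frac1{k+1}.
\]
By Markov's inequality, $w(\Set J)>(1+1/k)pT_k$ has probability at most $k/(k+1)$. So we can fix $i$ and $\Set J$ for which neither event occurs.

By privacy, the packets of client $i$ depend on $\bb Y$ only through the row $\bb u_i$. Thus $I(\bb Y;\bb x_{\Set E_i})\le F$, however long these packets are. Applying~\eqref{eq:info} to $\Set J^*$,
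\begin{align*}
rF&\le I(\bb Y;\bb x_{\Set E_i})+H(\bb x_{\Set J})+H(\bb h)\\
&\le\big(2+(1+1/k)\,pT_k\big)F .
\end{align*}
Since $1+1/k\le e^{1/k}$ and $2e(k+1)\le11k$, this gives~\eqref{eq:lb}. Finally, $2T\le n\le2^{T/8}$ implies $T\ge16$ and $T-2\log n-3\ge T/2$. Together with $(11k)^{1/k}\le11$, this gives~\eqref{eq:lb2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
We may assume that the stated bound is nonnegative. Let $s\le n$ be its integer part. There are $2^{sT}$ matrices $\bb P$ with $s$ rows. Each of them offers at most $(s+1)^a$ sums of at most $a$ rows. So scalar schemes of length at most $s$ serve at most $2^{sT}(n+1)^{an}\le2^{nT-n}$ matrices $\bb D$.
\end{proof}

\end{document}
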